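# Minimax volatility estimation for mixed fractional Brownian motion observed at endogenous times, and the threshold $H=3/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiri (2016) estimated the volatility of the mixed fractional Black–Scholes model at rate $N^{-1/2}$ from $N$ equidistant prices, for every Hurst parameter $H$. We find the minimax rate when the observation times depend on the path through an unknown rule. The volatility is constant, $H$ is known, and the durations, measured in units of $1/N$, have a bounded moment of some order $p\ge 6$. For stopping times of the price, the rate $N^{-1/2}$ is attainable if and only if $H=\frac12$ or $H\ge\frac34$. This is Cheridito's semimartingale range together with its endpoint. The exact rate is $N^{-(H-1/4)}$ for $\frac12<H<\frac34$ and $N^{-H/(1+2H)}$ for $H<\frac12$. If the stopping times may depend on the two components separately, the rate is $N^{-H/2}$ for every $H>\frac12$. The lower bounds already hold for a regular grid with an arbitrarily small fraction of its prices missing.

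***Keywords:*** mixed fractional Brownian motion; volatility estimator; high frequency data; endogenous sampling; minimax rate; semimartingale; maximal coupling

## 1 Introduction

Mixed fractional Brownian motion (MFBM) is the sum of a Brownian motion and an independent fractional Brownian motion. It is used to bring dependent returns into the Black–Scholes model. Sun (2013) suggested estimating the volatility of this model from squared log returns along an arbitrary partition. Lahiri (2016) normalised the estimator for an equidistant grid, obtained the rate $N^{-1/2}$, and linked this behaviour to the theorem of Cheridito (2001) that MFBM is equivalent to Brownian motion for $H>\frac34$. But the rate on a regular grid is the same for all $H$. It therefore does not tell us whether the semimartingale property matters for estimation.

Prices are recorded when trades occur, and trades react to prices. For a continuous semimartingale such endogeneity can change the limit law of realized variance, but it leaves the rate intact. See Fukasawa (2010) and Li, Mykland, Renault, Zhang and Zheng (2014). The theory for mixed models, due among others to Dozzi, Mishura and Shevchenko (2015), Chong, Delerue and Li (2021), Chong, Delerue and Mies (2022) and Cai and Shang (2026), concerns regular grids. For fractional Brownian motion, Das, Łochowski, Matsuda and Perkowski (2023) proved a law of large numbers for the $1/H$-variation along one endogenous scheme, the level crossing times.

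In this article we determine the best possible rate when the sampling rule is unknown. For price driven sampling it changes at Cheridito's threshold. If $H\ge\frac34$, no rate is lost. If $\frac12<H<\frac34$, then in the worst case $N$ endogenous prices are worth only $N^{2H-1/2}$ equidistant ones, although the process has the quadratic variation of a Brownian motion. The rate also depends on the information behind the sampling. A sampler who sees the Brownian and fractional parts separately can destroy the rate $N^{-1/2}$ even for $H>\frac34$.

The main step is the lower bound. We couple two prices with different volatilities so that they are *exactly equal* at most grid points, and we report only those points. In each of the two models, the decision to report can be made without looking ahead. Hiding the difference between two laws in unreported values is a familiar idea for independent data; see Ma, Verchand, Berrett, Wang and Samworth (2024). The difficulty here is that every adjustment of the path affects its whole future.

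Section 2 collects facts about MFBM. Section 3 describes the sampling schemes and the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Properties of MFBM

Let $M=B+B^H$, where $B$ is a Brownian motion and $B^H$ is an independent fractional Brownian motion with $H\in(0,1)$. Both are indexed by $\mathbb R$ and vanish at $0$. Negative times are needed only in the proofs. By Cheridito (2001), $(M_t)_{0\le t\le1}$ is a semimartingale in its own filtration exactly when $H=\frac12$ or $H>\frac34$.

Write $\|\cdot\|$ for the $L^2(P)$ norm, and put
$$h=\min(H,\tfrac12),\qquad \rho_H(k)=\tfrac12\big(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\big).$$
Then $\|M_t-M_s\|^2\le2|t-s|^{2h}$ for $|t-s|\le1$. Let $\Sigma_\ell$ be the covariance matrix of at most $1/\ell$ consecutive increments of length $\ell$. Its entries are $\ell\,1_{\{j=k\}}+\ell^{2H}\rho_H(j-k)$. Summing absolute values along rows gives
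$$\|\Sigma_\ell\|_{\rm op}\le C\ell^{2h}.\tag{1}$$

We also need the innovation form of $M$. For the canonical representation on a finite interval, see Cai, Chigansky and Kleptsyna (2016). The following stationary version is proved in the Appendix.

**Lemma 1.** *Let $H\ne\frac12$ and $\beta=\max(H,2H-\frac12)$. There are a two sided Brownian motion $W$ and a function $a$, zero on $(-\infty,0]$ and smooth on $(0,\infty)$, such that*
$$M=W+A,\qquad A_t=\int\big(a(t-s)-a(-s)\big)\,dW_s,$$
*and, for some $c>0$,*
$$|a^{(n)}(t)|\le C_nt^{\beta-1/2-n}\quad(t>0,\ n\ge0),\qquad a(t)\sim ct^{\beta-1/2}\quad(t\downarrow0).\tag{2}$$
*If $H\neq\frac34$, then $\|A_t-A_s\|\le C|t-s|^{\min(\beta,1)}$ for $|t-s|\le1$. If $H=\frac34$, this holds with any exponent below $1$.*

## 3 The model, the observation times and the estimator

The price is $S_t=S_0e^{X_t}$ for $0\le t\le1$, where
$$X_t=b_\sigma(t)+\sigma M_t,\qquad b_\sigma(t)=\mu t-\tfrac12\sigma^2(t+t^{2H}).$$
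Here $H$ is known and $\sigma\in[\sigma_-,\sigma_+]$, with $0<\sigma_-<\sigma_+$. The drift $\mu$ is fixed, and the estimators do not use it.

### 3.1 Sampling schemes

A *scheme* is a finite random set of times $0=\tau_0<\dots<\tau_\nu=1$. We put $\tau_j=1$ for $j>\nu$. The data are the pairs $(\tau_j,X_{\tau_j})$. Fix $p\ge6$ and $K>1$. The durations $\Delta_j=\tau_j-\tau_{j-1}$ are required to satisfy
$$E\Big[\frac1N\sum_j(N\Delta_j)^p\Big]\le K.\tag{3}$$
The grid $t_i=i/N$ satisfies (3). For suitable $K$, so do Poisson times of intensity $N$ and all schemes with mesh at most a given multiple of $1/N$.

Let $U$ be uniform and independent of $(B,B^H)$. We consider four increasing classes of schemes satisfying (3). Filtrations are augmented as usual.

* **(Ex)** *Exogenous:* the scheme is a function of $U$.
* **(Pr)** *Price driven:* the $\tau_j$ are stopping times for the filtration generated by $U$ and $(S_s)_{0\le s\le t}$.
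* **(In)** *Informed:* the $\tau_j$ are stopping times for the filtration generated by $U$ and $(B_s,B^H_s)_{0\le s\le t}$.
* **(Ar)** *Arbitrary:* the scheme is any measurable function of $(U,B,B^H)$.

The minimax risk of a class is
$$\mathcal R_N=\inf_{\hat\theta}\ \sup_{\sigma,\,\tau}\ E|\hat\theta-\sigma^2|,$$
where $\hat\theta$ ranges over all functions of the data and $\tau$ over the class. To the last three classes we attach an index $\gamma$.

| $\gamma$ | $H<\frac12$ | $H=\frac12$ | $H>\frac12$ |
|---|---|---|---|
| (Pr) | $H$ | $1$ | $\min(2H-\frac12,1)$ |
| (In) | $H$ | $1$ | $H$ |
| (Ar) | $H$ | $\frac12$ | $\frac12$ |

Informally, $\gamma$ is the regularity of the part of the price that is not a martingale for the sampler.

### 3.2 The estimator

Let $T(t)=\min\{\tau_j:\tau_j\ge t\}$ and $w(t)=T(t)-t$. We use the next observed price, $Y(t)=X_{T(t)}$, with one exception. For the class (Pr) with $H=\frac34$ we use
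$$Y(t)=X_{T(t)}-w(t)\hat D(t),\qquad \hat D(t)=\frac3{16}\int_{1/N}^{t\vee(1/N)}\frac{X_{T(t)}-X_{T(t-u)}}{u^{3/2}}\,du.\tag{4}$$
The correction is a truncated Marchaud half derivative. It estimates the local trend of the price.

For an integer $1\le L\le N/2$, put $\ell=L/N$ and $m=\lfloor N/L\rfloor-1$. Let $V$ be uniform on $\{0,\dots,L-1\}$ and independent of everything else. With $s_k=(V+kL)/N$, define
$$\hat\sigma_L^2=\frac1{m(\ell+\ell^{2H})}\sum_{k=1}^m\big(Y(s_k)-Y(s_{k-1})\big)^2.\tag{5}$$
This is the estimator of Lahiri (2016) on a sparser grid. Sparse grids are a standard remedy for microstructure noise (Zhang, Mykland and Aït-Sahalia, 2005). By Jensen's inequality, averaging (5) over $V$ removes the randomisation without increasing the risk.

## 4 Minimax rates, asymptotic normality and missing prices

### 4.1 Main results

The setting is that of Section 3. Constants may depend on $H,p,K,\mu,\sigma_\pm$, but not on $N$, $L$, $\sigma$ or the scheme.

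**Theorem 1.** *There are $c,C>0$ such that $cN^{-r}\le\mathcal R_N\le CN^{-r}$ for all large $N$. Here $r=\frac12$ for (Ex), and $r=\gamma/(1+2h)$ for the other classes:*

| $r$ | $H<\frac12$ | $H=\frac12$ | $\frac12<H<\frac34$ | $H\ge\frac34$ |
|---|---|---|---|---|
| (Ex) | $\frac12$ | $\frac12$ | $\frac12$ | $\frac12$ |
| (Pr) | $\frac H{1+2H}$ | $\frac12$ | $H-\frac14$ | $\frac12$ |
| (In) | $\frac H{1+2H}$ | $\frac12$ | $\frac H2$ | $\frac H2$ |
| (Ar) | $\frac H{1+2H}$ | $\frac14$ | $\frac14$ | $\frac14$ |

*Proof.* See Appendix: Upper bounds, and Appendix: Lower bounds.

**Theorem 2.** *In each of the classes (Pr), (In) and (Ar),*
$$E|\hat\sigma_L^2-\sigma^2|\le C\big(\ell^{1/2}+\ell^{-h}N^{-\gamma}\big).$$
*Thus $L=\lceil N^{1-2r}\rceil$ attains the minimax rate. If $m\to\infty$ and $m=o(N^{2r})$, then along every sequence of schemes in the class,*
$$\sqrt m\,(\hat\sigma_L^2-\sigma^2)\xrightarrow{d}\mathcal N(0,v_H\sigma^4),\qquad v_H=\begin{cases}2\sum_{k\in\mathbb Z}\rho_H(k)^2,&H<\frac12,\\ 2,&H\ge\frac12.\end{cases}$$

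*Proof.* See Appendix: Upper bounds.

The next result measures how much endogeneity is needed. A subset of the grid $\{t_i\}$ that satisfies (3) with $K=1+N^{-\kappa}$ misses at most $N^{1-\kappa}$ prices on average.

**Theorem 3.** *Let $\kappa\ge0$. Restrict one of the classes (Pr), (In), (Ar) to subsets of the grid $\{t_i\}$ that satisfy (3) with $K=1+N^{-\kappa}$. The minimax risk is then $N^{-r_\kappa+o(1)}$, where*
$$r_\kappa=\min\Big(\frac12,\ \frac{\gamma+\kappa}{1+2h}\Big).$$

*Proof.* See Appendix: Upper bounds, and Appendix: Lower bounds.

### 4.2 Discussion

The exponent has a simple explanation. By selecting prices, a sampler can displace the reported path by about $N^{-\gamma}$. Changing $\sigma$ by $\delta$ on the time scales below $\ell$ moves the path by $\delta\ell^h$. The scales above $\ell$ cannot reveal the change if $\delta^2\lesssim\ell$. Balancing the two gives $\delta=N^{-\gamma/(1+2h)}$.

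For price driven sampling with $\frac12<H<\frac34$, Theorem 3 shows that the exponent drops below $\frac12$ when the allowance of missing prices passes $N^{2H-1/2}$. This is a vanishing fraction of the sample.

Lahiri (2016) states the limiting variance $2\sigma^4$ for all $H$. For $H<\frac12$ it has to be replaced by the Breuer–Major (1983) constant $v_H\sigma^4$, even on the regular grid.

## 5 Conclusion

Cheridito's threshold does not affect the rate on a regular grid, but it governs the rate once observation times respond to the price. The rate $N^{-1/2}$ then survives exactly on the closure of the semimartingale range. Elsewhere the loss is polynomial, and the classical estimator on a suitably sparse grid is rate optimal. These are worst case statements, and a particular sampling rule may allow a faster rate. The lower bounds remain valid when $H$ is unknown. We have not treated upper bounds for unknown $H$ or for stochastic volatility.

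## 6 Appendix

### Notations and background

Put $\hat f(\omega)=\int e^{i\omega s}f(s)\,ds$, $\alpha=1-2H$ and $c_H=\Gamma(2H+1)\sin\pi H$. The spectral density of the increments of $M$ is
$$\Psi(\omega)=1+c_H|\omega|^\alpha.$$
The map $\int f\,dM\mapsto\hat f$, defined for step functions, extends to an isometry from the Gaussian space of $M$ onto the Hermitian functions in $L^2(\Psi\,d\omega/2\pi)$. We call the image of a random variable its *transfer function*. The same holds for $B^H$, with density $c_H|\omega|^\alpha$.

Let $\mathcal S=\{z\ne0:|\arg z|\le3\pi/4\}$. We use the following standard inversion formula. Suppose that $F$ is analytic near $\mathcal S$ and $|F(z)|\le C|z|^{-b}$ on $\mathcal S$, with $b>0$. Then $F$ is the Laplace transform $\mathcal Lf$ of
$$f(t)=\frac1{2\pi i}\int e^{zt}F(z)\,dz.$$
The contour consists of the two boundary rays of $\mathcal S$ with $|z|\ge1/t$, joined by an arc in $\mathcal S$. The substitution $z\to z/t$ shows that $|f^{(n)}(t)|\le C_nt^{b-1-n}$. It also shows that $f(t)\sim ct^{b-1}/\Gamma(b)$ as $t\downarrow0$ whenever $z^bF(z)\to c\neq0$ at infinity.

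**Proof of Lemma 1.** We use Szegő's factor of $\Psi$, in a form familiar from the fluctuation theory of stable processes (Darling, 1956):
$$G(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{\log(1+yu^\alpha)}{1+u^2}\,du\Big),\qquad y=c_Hz^\alpha.$$
Since $|\alpha|<1$, $G$ is analytic off $(-\infty,0]$. For $z>0$, a change of variables gives $\log G(z)=\frac1{2\pi}\int_{\mathbb R}\log\Psi(v)\,(z-iv)^{-1}dv$. This identity extends to $\Re z>0$, where its real part is the Poisson integral of $\frac12\log\Psi$. Hence $|G(i\omega)|^2=\Psi(\omega)$.

On $\mathcal S$ we have $|1+yu^\alpha|\asymp1+|y|u^\alpha$. So $\log(1+yu^\alpha)-\log(1+y)$ is bounded by $C(1+|\log u|)$. As $y\to\infty$ it tends to $\alpha\log u$, whose integral against $du/(1+u^2)$ is zero. Therefore
$$|G|\asymp(1+|y|)^{1/2},\qquad G\sim y^{1/2}\quad(y\to\infty).$$
Choose $\epsilon\in(0,1]$ with $(1+\epsilon)|\alpha|<1$. Since $|\log(1+x)-x|\le C|x|^{1+\epsilon}$ on $\mathcal S$,
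$$G=1+\frac y{2\cos(\pi\alpha/2)}+O(|y|^{1+\epsilon})\quad(y\to0).\tag{6}$$
In particular $|G-1|\le C\min(|y|,|y|^{1/2})$, and $G(z)-1\sim cz^{1/2-\beta}$ at infinity.

Define $a$ by $\mathcal La=(G-1)/z$. The inversion formula applies with both $b=2H$ and $b=H+\frac12$. This gives (2). With $g=(1+a)1_{(0,\infty)}$, it also shows that $f_t=g(t-\cdot)-g(-\cdot)$ lies in $L^2$. Letting $\Re z\downarrow0$ in $\int e^{zs}f_t(s)\,ds=(e^{zt}-1)G(z)/z$ gives
$$\hat f_t(\omega)=(e^{i\omega t}-1)G(i\omega)/(i\omega).$$

Let $\int f\,dW$ be the variable with transfer function $\hat f(\omega)/G(i\omega)$. Then $W$ is a Brownian motion and $\int f_t\,dW=M_t$. Finally, the increments of $A$ have spectral density
$$|G(i\omega)-1|^2\le C\min(|\omega|^{2-4H},|\omega|^{1-2H}).\tag{7}$$
Integrating (7) against $\min(|t-s|^2,4\omega^{-2})$ gives the last assertion. ∎

For $B^H$ alone, the same construction with $G(z)=\sqrt{c_H}\,z^{\alpha/2}$ gives the representation of Mandelbrot and Van Ness (1968). Its kernel is $g(t)=ct^{H-1/2}$.

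**Lemma 2.** *On $[0,1]$, each of the functions $t$ and $t^{2H}$ has the form $E[M_t\eta]$, with $\eta$ in the Gaussian space of $(B,B^H)$. For $\ell\le1$ and $i\ge1$, the ramp $\chi_i(t)=\min(1,(t/\ell-i)_+)$ has the form $E[M_t\eta_i]$, with $\|\eta_i\|^2\le C\ell^{-2h}$.*

*Proof.* Write the function as $\int_0^tf$, with $f$ supported in $[0,1]$ or in $[i\ell,(i+1)\ell]$. If $H\ge\frac12$, take $\int f\,dB$. If $H<\frac12$, Parseval's identity and the Riesz theorem give a variable of squared norm at most $C\int|\hat f|^2|\omega|^{2H-1}d\omega$. For the first two functions, $|\hat f|\le C(1+|\omega|)^{-2H}$. For the ramp, $|\hat f|\le\min(1,2/(\ell|\omega|))$. The bounds follow. ∎

### Appendix: Upper bounds

**Exogenous times.** Condition on the scheme. Let $\Sigma$ be the covariance matrix of $(M_{\tau_j})_{1\le j\le\nu}$, and put $\hat\theta=\nu^{-1}X_\tau^\top\Sigma^{-1}X_\tau$. Then $\nu\hat\theta/\sigma^2$ is noncentral $\chi^2_\nu$, and the noncentrality is bounded by Lemma 2. So the risk is at most $CE\nu^{-1/2}$. Since $\nu^{1-p}\le\sum\Delta_j^p$, Jensen's inequality and (3) bound this by $CN^{-1/2}$.

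**The ideal estimator.** Let $\tilde\sigma_L^2$ be (5) with $Y$ replaced by $X$. Given $V$, the increments of $X$ are Gaussian with covariance $\sigma^2\Sigma_\ell$. Their mean vector has squared length at most $C\ell^{2h}$, because $b_\sigma$ is $2h$-Hölder and of bounded variation. By (1), the drift changes $\tilde\sigma_L^2$ by $O(1/m)$ in $L^1$.

Without the drift, $\tilde\sigma_L^2-\sigma^2=\sigma^2m^{-1}\sum_{i\le m}\lambda_i(\xi_i^2-1)$, where the $\xi_i$ are independent standard normals. The $\lambda_i$ are bounded by (1), and as $m\to\infty$,
$$\frac1m\sum_i\lambda_i^2=1+\Big(\frac{\ell^{2H}}{\ell+\ell^{2H}}\Big)^2\sum_{0<|k|<m}\Big(1-\frac{|k|}m\Big)\rho_H(k)^2\longrightarrow\frac{v_H}2.$$
Thus $E|\tilde\sigma_L^2-\sigma^2|\le C\ell^{1/2}$, and Lyapunov's theorem gives the stated limit law for $\tilde\sigma_L^2$. Theorem 2 therefore follows from
$$E|\hat\sigma_L^2-\tilde\sigma_L^2|\le C\big(N^{-1/2}+\ell^{-h}N^{-\gamma}\big),\tag{8}$$
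which we now prove.

**Waiting times.** For a random function $y$ that is independent of $V$, write $y_k=y(s_k)$ and $\nabla y_k=y_k-y_{k-1}$. Put
$$[y]_q=\Big(\frac1N\sum_{i=0}^{N-1}E|y(t_i)|^q\Big)^{1/q},\qquad\text{so that}\qquad E\sum_{k=0}^m|y_k|^q\le\ell^{-1}[y]_q^q.$$
A gap with $N\Delta_j>1$ contains at most $2N\Delta_j$ grid points. Hence (3) gives
$$[Nw]_5^5\le1+2K,\qquad E\max_j\Delta_j\le CN^{-5/6}.\tag{9}$$

**Lemma 3.** *Let $(Z^t_y)_{0\le y\le1-t}$ be continuous processes. Suppose that the $L^{40}$ norm of $\sup_{y\le2^n/N}|Z^t_y|$ is at most $\varsigma(n+1)2^n$ for all $t$ and all $n\ge0$. Then, for any scheme satisfying (3),*
$$\Big[\sup_{y\le w(t)}|Z_y^t|\Big]_4\le C\varsigma.$$

*Proof.* Choose $t$ uniformly from the grid. Split according to the events $\{Nw\le1\}$ and $\{2^{n-1}<Nw\le2^n\}$, $n\ge1$. By (9), the $n$th event has probability at most $C2^{-5n}$. Hölder's inequality bounds the fourth power of the left side by $C\varsigma^4\sum_n(n+1)^42^{4n}2^{-9n/2}$. ∎

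Suppose $Z$ is Gaussian with $\|Z_t-Z_s\|\le C|t-s|^{\gamma'}$, where $0<\gamma'\le1$. Kolmogorov's criterion and Lemma 3 give
$$\Big[\sup_{t\le s\le T(t)}|Z_s-Z_t|\Big]_4\le CN^{-\gamma'}.\tag{10}$$
The same proof applies to any translate of the grid, restricted to $[0,1]$.

**Case: $H<\frac12$, or class (Ar).** Here $\gamma=h$. Put $v=Y-X$, so that $[v]_2\le CN^{-\gamma}$ by (10). The two sums of squares differ by
$$I_1=\sum_k\nabla v_k(2\nabla X_k+\nabla v_k).$$
Since $\ell\ge1/N$, Cauchy–Schwarz gives $E|I_1|\le C\ell^{h-1}N^{-\gamma}$. The denominator in (5) is of order $\ell^{2h-1}$, and (8) follows.

**Case: $H\ge\frac12$, class (Pr) or (In).** Divide $X$ and $Y$ by $\sigma$, or by $\sqrt2\sigma$ if $H=\frac12$. Then $X=W+A^*$, where $W$ is a Brownian motion in a filtration $(\mathcal G_t)$ that contains $V$ and the sampler's information. The process $A^*$ is adapted and Gaussian, and it includes the drift. The choices are as follows.

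* For (Pr) with $H>\frac12$, use Lemma 1 and the filtration of $U$, $V$ and $W$.
* For (In) with $H>\frac12$, take $W=B$, and add to the filtration the Brownian motion driving $B^H$.
* For $H=\frac12$, take $W=M/\sqrt2$.

In the last two cases put $a=0$. In all three cases the covariance of $A_t^*-A_s^*$ with $W_{s'}-W_s$ is $\int_s^{s'}a(t-x)\,dx$ for $0\le s\le s'\le t$. Also $|a(x)|\le Cx^{\gamma-1/2}$ on $(0,1]$ and $\|A^*_t-A^*_s\|\le C|t-s|^{1/2}$.

Put $u(t)=W_{T(t)}-W_t$ and $v=Y-X-u$. By (10),
$$[u]_4\le CN^{-1/2},\qquad[v]_2\le CN^{-\gamma}.\tag{11}$$
For (Pr) with $H=\frac34$, the second bound is proved separately below. The two sums of squares differ by $I_1+I_2+2I_3$, where
$$I_1=\sum_k\nabla v_k(2\nabla X_k+2\nabla u_k+\nabla v_k),$$
$$I_2=\sum_k\big((\nabla W_k+\nabla u_k)^2-(\nabla W_k)^2\big),\qquad I_3=\sum_k\nabla A^*_k\,\nabla u_k.$$
By (11) and Cauchy–Schwarz, $E|I_1|\le C\ell^{-1/2}N^{-\gamma}$.

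*The term $I_2$.* The $T_k=T(s_k)$ are stopping times. Itô's formula gives $I_2=w_m-w_0+2\int(\Theta'-\Theta)\,dW$, where
$$\Theta_t=\sum_k1_{(s_{k-1},s_k]}(t)(W_t-W_{s_{k-1}}),\qquad\Theta'_t=\sum_k1_{(T_{k-1},T_k]}(t)(W_t-W_{T_{k-1}}).$$
Suppose that $t$ lies in none of the intervals $(s_k,T_k]$. Then $\Theta'_t-\Theta_t$ equals $-u_{k-1}$ if $t\in(s_{k-1},s_k]$, and it vanishes if $t\notin(s_0,s_m]$.

Otherwise take the least $k$ with $t\in(s_k,T_k]$. Then $|\Theta'_t-\Theta_t|\le2O_k$, where $O(s)$ is the oscillation of $W$ on $[(s-\ell)_+,T(s)]$. By (10), $[O]_4\le C\ell^{1/2}$. Hence
$$E\int(\Theta'-\Theta)^2dt\le[u]_2^2+4\ell^{-1}[w]_2[O]_4^2\le C/N.$$
Together with (9), this gives $E|I_2|\le CN^{-1/2}$.

*The term $I_3$.* If $T_{k-1}\ge s_k$, then $T_{k-1}=T_k$. Therefore
$$\nabla u_k=u_k1_{\{T_{k-1}<s_k\}}-u^*_k,\qquad u_k^*=W_{T_{k-1}\wedge s_k}-W_{s_{k-1}}.$$
The intervals $(s_k,T_k]$ with $T_{k-1}<s_k$ are disjoint. So the first part contributes a stochastic integral whose second moment is at most $E\sum(\nabla A_k^*)^2w_k\le C/N$.

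The variable $\nabla A_k^*\,u_k^*$ is $\mathcal G_{s_k}$-measurable, and
$$E[\nabla A_k^*\,u_k^*\mid\mathcal G_{s_{k-1}}]=E\Big[\int_{s_{k-1}}^{T_{k-1}\wedge s_k}a(s_k-x)\,dx\ \Big|\ \mathcal G_{s_{k-1}}\Big].$$
After subtracting these means, the sum is a martingale. Its second moment is at most $E\sum(\nabla A_k^*u_k^*)^2\le C/N$, by (10). Thus
$$E|I_3|\le CN^{-1/2}+C\ell^{\gamma-3/2}[w]_1\le CN^{-1/2}+C\ell^{-1/2}N^{-\gamma}[Nw]_1,\tag{12}$$
where we used $\gamma\le1\le N\ell$. The denominator in (5) is now of order one, and (8) follows.

**The bound on $v$ for (Pr) with $H=\frac34$.** Return to the original scale of $X$. Let $A$ be as in Lemma 1, and put
$$D^0(t)=N(A_{t+1/N}-A_t),\qquad Z_y^t=A_{t+y}-A_t-yD^0(t).$$
Up to a drift increment bounded by $Cw(t)$,
$$v(t)=Z^t_{w(t)}+w(t)\big(D^0(t)-\hat D(t)/\sigma\big).$$

Let $0\le y<y+d\le x=2^n/N$ and $d_*=\min(d,1/N)$. Then $Z^t_{y+d}-Z^t_y=\int f\,dA$ for a step function $f$ with
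$$|\hat f(\omega)|\le Cd\min\big(|\omega|x,\ 1,\ (|\omega|d_*)^{-1}\big).$$
The density (7) is at most $C/|\omega|$. So the variance of this increment is at most $Cd^2(1+\log(x/d_*))\le C(n+1)xd$. Kolmogorov's criterion and Lemma 3 give $[Z^t_{w(t)}]_4\le C/N$. Since $[w]_4\le C/N$, it remains to show that $[D^0-\hat D/\sigma]_4\le C$.

Let $D(t)=\frac3{16}\int_{1/N}^1(M_t-M_{t-u})u^{-3/2}du$. It differs from $\hat D(t)/\sigma$ by three terms.

* The drift gives a bounded term.
* The range $u>t$ gives a Gaussian term of norm at most $C|\log(t\vee N^{-1})|$.
* Using the next observed prices gives a term of $[\,\cdot\,]_4$ norm at most $CN^{-1/2}\int_{1/N}^1u^{-3/2}du$, by (10).

Hence $[D-\hat D/\sigma]_4\le C$.

The transfer function of $D^0(t)-D(t)$ is $e^{i\omega t}$ times
$$\frac{e^{i\omega/N}-1}{i\omega/N}\Big(1-\frac1{G(i\omega)}\Big)-\psi(\omega),\qquad\psi(\omega)=\frac3{16}\int_{1/N}^1\frac{1-e^{-i\omega u}}{i\omega}\,u^{-3/2}du.\tag{13}$$
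Put $c_0=3\sqrt\pi/8$, which equals $c_H/(2\cos(\pi/4))$. For $|\omega|\ge1$, (6) gives
$$1-1/G(i\omega)=c_0(i\omega)^{-1/2}+O(|\omega|^{-(1+\epsilon)/2}).$$
Since $\int_0^\infty(1-e^{-zu})u^{-3/2}du=2\sqrt{\pi z}$, we also have
$$\psi(\omega)=c_0(i\omega)^{-1/2}+O(N^{-1/2}+|\omega|^{-1}).$$
So the first expression in (13) is $O(|\omega|^{-(1+\epsilon)/2}+N^{-1/2})$ for $1\le|\omega|\le N$. Directly from the definitions, it is $O(1)$ for $|\omega|\le1$ and $O(N^{1/2}/|\omega|)$ for $|\omega|\ge N$. Its $L^2(\Psi)$ norm is therefore bounded. As $D^0-D$ is Gaussian, this proves (11). Theorem 2 and the upper bounds in Theorem 1 follow. ∎

**The upper bound in Theorem 3.** By Theorem 2 we may assume $\gamma<1$. By monotonicity we may assume $\kappa\le\frac12$, since $r_{1/2}=\frac12$. Each $Nw(t_i)$ is now an integer. A gap of $g$ grid steps contributes at most $g^p-g$ to $\sum_i(Nw(t_i))^2$. Hence $[Nw]_1\le[Nw]_2^2\le N^{-\kappa}$.

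Let $\Lambda$ be the maximum of $|X_t-X_s|/|t-s|^h$ over pairs of grid points. In the second case above, include also $|W_t-W_s|/|t-s|^{1/2}$ and $|A^*_t-A^*_s|/|t-s|^\gamma$ in the maximum. Then
$$|I_1|\le C\Lambda^2\ell^hN^{-\gamma}\sum_k(Nw_k)^2.$$
Gaussian tail bounds give $E(\Lambda^2-C\log N)_+\le N^{-6}$ for large $C$. So $E|I_1|\le C\ell^{h-1}N^{-\gamma-\kappa}\log N$. With (12) and the bound on $I_2$, we obtain
$$E|\hat\sigma_L^2-\sigma^2|\le C\big(\ell^{1/2}+\ell^{-h}N^{-\gamma-\kappa}\log N\big).$$
Take $L=\lceil N^{1-2r_\kappa}\rceil$. ∎

### Appendix: Lower bounds

On the full grid, the Kullback–Leibler divergence between the laws for $\sigma$ and $\sigma'$ is at most $CN(\sigma-\sigma')^2$. Here Lemma 2 controls the change of mean. Pinsker's inequality and Le Cam's two point bound (Tsybakov, 2009, Chapter 2) give a risk of at least $cN^{-1/2}$ in every class. The remaining lower bounds come from the next statement.

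**Proposition 4.** *Take one of the classes (Pr), (In), (Ar) and an integer $q\ge3$. There is $c>0$ such that the following holds for all large $N$ and all $\varepsilon\in[N^{-1/2},1]$. Consider the schemes of the class that are subsets of the grid and surely satisfy $\frac1N\sum(N\Delta_j)^p\le1+\varepsilon$. Their minimax risk is at least*
$$c\,\ell_0^{1/2},\qquad\text{where}\quad\ell_0=\big(\varepsilon^{(q+1)/(q-1)}N^{-\gamma}\big)^{2/(1+2h)}.$$

These schemes omit at most $\varepsilon N$ prices. For Theorem 1, take $\varepsilon=\min(K-1,1)$. For Theorem 3 with $\kappa\le\frac12$, take $\varepsilon=N^{-\kappa}$ and let $q$ be arbitrarily large. For $\kappa>\frac12$ the bound $cN^{-1/2}$ suffices.

In proving the proposition we may assume $\ell_0>1/N$, which forces $\gamma<1$. Since the classes are nested, three cases remain:

1. (Pr) with $H<\frac34$ and $H\ne\frac12$;
2. (In) with $H>\frac12$;
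3. (Ar) with $H\ge\frac12$.

From now on write $M_k=M_{t_k}$ and $j_0=\lceil N^{1/(4p)}\rceil$. We first construct shocks that move the current price and have almost no effect on later grid prices.

**Lemma 5.** *For large $N$ and every $\lambda\in[1/N,1]$, there are orthonormal variables $\zeta_j$, $j_0\le j\le N$, in the Gaussian space of $(B,B^H)$ with the following properties. The numbers $\phi_{kj}=E[M_k\zeta_j]$ vanish for $k<j$, and*
$$\phi_{kk}\ge c(\lambda/N)^\gamma,\qquad\Big(\sum_{j<k}\phi_{kj}^2\Big)^{1/2}\le C\lambda^q\phi_{kk}.\tag{14}$$
*In cases 1 and 2, $\zeta_j$ lies in the closed span $\mathcal H_j$ of $(Z_s)_{0\le s\le t_j}$, where $Z=M$ in case 1 and $Z=B^H$ in case 2.*

*Proof.* In case 3 take $\zeta_j=\sqrt N\,(2B_{t_j}-B_{t_j-1/(2N)}-B_{t_j+1/(2N)})$. Then $\phi_{kj}=\frac12N^{-1/2}1_{\{k=j\}}$.

In cases 1 and 2, let $W$, $G$ and $g$ belong to the moving average representation of $Z$. On $(0,\infty)$, the kernel $g$ is a constant plus a function $a$ that satisfies (2) with $\beta$ replaced by $\gamma$. Fix an integer $n\ge\max(q+1,16p)$. Since $\gamma-\frac12$ is not an integer, there is $e\in C_c^\infty(0,1)$ with
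$$\int e^2=1,\qquad\int u^ie(u)\,du=0\quad(0\le i<n),\qquad\int u^{\gamma-1/2}e(u)\,du>0.$$
Put $\varrho=\lambda/N$, $e_\varrho(u)=\varrho^{-1/2}e(u/\varrho)$ and $\zeta_j^0=\int e_\varrho(t_j-s)\,dW_s$. Then $\zeta_j^0\perp\mathcal H_{j-1}$, and for $k\ge j$,
$$\phi^0_{kj}:=E[M_k\zeta^0_j]=\varrho^{1/2}\int e(u)\,a(t_k-t_j+\varrho u)\,du.$$
By (2) and Taylor's formula,
$$\phi^0_{kk}\ge c\varrho^\gamma,\qquad|\phi^0_{kj}|\le C\varrho^\gamma\lambda^{n+1/2-\gamma}(k-j)^{\gamma-1/2-n}\quad(k>j).$$
So $\phi^0$ satisfies (14). It remains to remove the dependence on negative times.

The transfer function of $\zeta_j^0$ with respect to $Z$ is $e^{i\omega t_j}\Phi(i\omega)$, where $\Phi=\mathcal Le_\varrho/G$. On $\mathcal S$,
$$|1/G(z)|\le C(|z|^{1/2}+|z|^{-1/2}),\qquad|\mathcal Le_\varrho(z)|\le C\varrho^{1/2}|\varrho z|^ne^{\varrho(\Re z)_-}.$$
The function $\Phi$ is bounded and rapidly decreasing on $\Re z\ge0$. Hence $\Phi=\mathcal LF$ for a smooth $F$ supported in $[0,\infty)$. For $u\ge2\varrho$, move the inversion contour to the boundary rays of $\mathcal S$. This gives
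$$|F(u)|+u|F'(u)|\le C\varrho^{n+1/2}u^{-n}(u^{-3/2}+u^{-1/2}).$$
Comparing transfer functions, we get $\zeta_j^0=\int_{-\infty}^{t_j}F'(t_j-s)Z_s\,ds$. Since $\|Z_s\|\le C(1+|s|)$, the part of this integral over $s<0$ has norm at most
$$C\varrho^{n+1/2}t_j^{-n-3/2}=C\lambda^{n+1/2}Nj^{-n-3/2}\le C\lambda^{q+1}N^{-3}.$$

Let $\zeta_j$ be the normalised projection of $\zeta_j^0$ on $\mathcal H_j$. It is orthogonal to $\mathcal H_{j-1}$, and $\|\zeta_j-\zeta_j^0\|\le C\lambda^{q+1}N^{-3}$. Each $\phi_{kj}$ differs from $\phi^0_{kj}$ by at most a constant times this amount, so (14) is preserved. ∎

**Proof of Proposition 4.**

*Step 1: parameters.* Put $L=\lfloor N\ell_0\rfloor$ and $\ell=L/N$. For a vector $(x_k)_{0\le k\le N}$ with $x_0=0$, define the delayed interpolation
$$\bar x_k=\sum_{i\ge1,\ iL<N}(x_{iL}-x_{(i-1)L})\,\chi_i(t_k).$$
For $k\ge1$ it is a convex combination of coordinates $x_j$ with $k-2L\le j<k$. Hence $\|M_k-\bar M_k\|\le C\ell^h$.

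Choose small constants $c_1,c_2,c_3$, in this order, and set
$$\theta=c_1\varepsilon^{q/(q-1)},\qquad\lambda=c_2\theta^{1/q},\qquad\delta=c_3\ell^{1/2}.$$
For large $N$ we have $\lambda\ge1/N$, so Lemma 5 applies. It gives $\theta\phi_{kk}\ge c\,c_1^{1+1/q}c_2\,\ell_0^{h+1/2}$. Also $\phi_{kk}\le\|M_k-M_{k-1}\|\le C\ell^h$. For $c_2$ and $c_3$ small enough, we therefore have
$$\Big(\sum_{j<k}\phi_{kj}^2\Big)^{1/2}\le\theta\phi_{kk},\qquad\delta\|M_k-\bar M_k\|\le\theta\phi_{kk},\qquad\delta\le\theta\le\tfrac12.\tag{15}$$
The two hypotheses are $\sigma'=\sigma_+$ and $\sigma=(1-\delta)\sigma'$. Both are admissible for large $N$.

*Step 2: the coupling.* Write
$$M_k=R_k+\sum_{j_0\le j\le k}\phi_{kj}\zeta_j.$$
The vector $R$ is independent of $\zeta$. In cases 1 and 2, the sampler knows $R_k$ and $\zeta_k$ at time $t_k$.

On an auxiliary space we construct $(R,\zeta,\zeta')$, and we put $M'_k=R_k+\sum_j\phi_{kj}\zeta_j'$. Say that an index $k\ge j_0$ *matches* if
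$$(1-\delta)M_k=M'_k-\delta\bar M'_k.\tag{16}$$
This is the event $\zeta_k'=(1-\delta)\zeta_k+d_k$, where
$$\phi_{kk}d_k=(1-\delta)\sum_{j<k}\phi_{kj}\zeta_j-(1-\delta)\sum_{j<k}\phi_{kj}\zeta'_j-\delta\big(M'_k-\phi_{kk}\zeta'_k-\bar M'_k\big).\tag{17}$$
The variable $d_k$ depends only on $(R_j)_{j\le k}$ and $(\zeta_j,\zeta_j')_{j<k}$.

First draw $R$. Then, for $k=j_0,\dots,N$, draw $(\zeta_k,\zeta'_k)$ as a pair of standard normals for which $\zeta_k'$ and $(1-\delta)\zeta_k+d_k$ are maximally coupled. The usual maximal coupling depends measurably on $d_k$. Given $R$ and the earlier pairs, the probability of a match is the integral of the minimum of the densities of $\mathcal N(0,1)$ and $\mathcal N(d_k,(1-\delta)^2)$. It is at least
$$\max\big(1-C(|d_k|+\delta),\ ce^{-d_k^2}\big).\tag{18}$$
For the second bound, integrate over $[d_k-1,d_k+1]$.

Each new coordinate is conditionally standard normal. So both $(R,\zeta)$ and $(R,\zeta')$ have the original law.

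*Step 3: almost all indices match.* The joint law of $(R,\zeta,\zeta')$ need not be Gaussian. However, each of the three terms in (17) involves only one of the two copies, and so it is a centred Gaussian variable. By (15), each has standard deviation at most $\theta\phi_{kk}$. For the third term, note that $\phi_{kk}\zeta'_k$ is the projection of $M'_k-\bar M'_k$ on $\zeta_k'$. Hence
$$E|d_k|\le3\theta,\qquad P(|d_k|>x)\le6e^{-x^2/(18\theta^2)}.$$

Let $\pi_n$ be the largest probability that $n$ given consecutive indices in $[j_0,N]$ all fail to match. The first bound in (18) gives $\pi_n\le C\theta$. The second, used on the event that these indices have $d_k^2\le\frac12\log n$, gives
$$\pi_n\le6n^{1-1/(36\theta^2)}+e^{-c\sqrt n}\le Cn^{-q(p+2)}$$
for small $c_1$. Combining the two bounds,
$$\pi_n\le C\theta^{1-1/q}n^{-p-2}=Cc_1^{1-1/q}\varepsilon\,n^{-p-2},$$
where $C$ does not depend on $c_1,c_2,c_3$.

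Let $J$ consist of $0$ and the matching indices. Let $\mathcal A$ be the family of subsets of $\{0,\dots,N\}$ that contain $0$ and $N$ and whose gaps $g$ satisfy $\sum g^p\le(1+\varepsilon)N$. If $N\in J$, then
$$\sum g^p-N\le2^p\Big(j_0^p+\sum_{\text{runs}}n^p\Big),$$
where $n$ ranges over the lengths of the maximal runs of failures. The last sum has mean at most $N\sum_nn^p\pi_n$. By Markov's inequality,
$$P(J\notin\mathcal A)\le\pi_1+CN^{-1/4}+Cc_1^{1-1/q}\le\tfrac14\tag{19}$$
for small $c_1$ and large $N$.

*Step 4: two sampling rules.* Suppose we are given $(R,\zeta)$ with the original law. Using independent uniforms extracted from $U$, draw each $\zeta_k'$ from its conditional law given $\zeta_k$ in the coupling of Step 2. Report $0$, and report $k$ if it matches. This reproduces the joint law of Step 2. The decision at $k$ uses only $U$ and $(R_j,\zeta_j)_{j\le k}$. Call this rule $\mathsf F$.

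Define $\mathsf F'$ in the same way, treating the input as $(R,\zeta')$ and simulating $\zeta$. It does not look ahead either.

We modify both rules as follows. An index that would be withheld is withheld only if the indices already reported, together with all later indices, form a set in $\mathcal A$. The output then always belongs to $\mathcal A$. It equals $J$ whenever $J\in\mathcal A$, because $\mathcal A$ is closed under adding points.

Let $P_1$ be the law of the data when $\mathsf F$ selects among the values $b_\sigma(t_k)+\sigma M_k$. This is an admissible experiment with volatility $\sigma$. Let $P_*$ be the law of the data when $\mathsf F'$, with input $(R,\zeta)$, selects among the values
$$b_\sigma(t_k)+\sigma'(M_k-\delta\bar M_k).\tag{20}$$
By (16) and (19), $d_{TV}(P_1,P_*)\le\frac14$.

*Step 5: removing the slow term from (20).* Let $\mathcal E$ be the span of the variables $R_k$ and $\zeta_j$ on the original space. With the $\eta_i$ constructed in Lemma 2, define a linear map on $\mathcal E$ by
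$$Q\xi=\delta\sum_{i\ge1,\ iL<N}E[\xi\eta_i]\,(M_{iL}-M_{(i-1)L}).$$
Then $QM_k=\delta\bar M_k$. The range of $Q$ lies in the span of the $M_k$, on which $Q$ is strictly triangular. So $Q$ is nilpotent. By (1) and Lemma 2,
$$\|Q\|_{HS}^2\le\delta^2\|\Sigma_\ell\|_{\rm op}\sum_i\|\eta_i\|^2\le C\delta^2/\ell=Cc_3^2.$$

Lemma 2 also gives $\eta_0$ with $E[M_t\eta_0]=(b_{\sigma'}(t)-b_\sigma(t))/\sigma'$ on $[0,1]$ and $\|\eta_0\|\le C\delta$. For $\xi\in\mathcal E$ put
$$\xi^*=(I-Q)^{-1}\xi,\qquad\tilde\xi=\xi^*+E[\xi^*\eta_0].$$
The map $\xi\mapsto\tilde\xi$ is linear. It sends $M_k-\delta\bar M_k$ to $M_k+E[M_k\eta_0]$. So replacing $(R,\zeta)$ by $(\tilde R,\tilde\zeta)$ turns (20) into $b_{\sigma'}(t_k)+\sigma'M_k$, which is the true log price with volatility $\sigma'$.

Let $P_2$ be the law of the data when $\mathsf F'$, with input $(\tilde R,\tilde\zeta)$, selects among these prices. We check that this scheme is admissible. In case 3 there is nothing to check. In cases 1 and 2, let $\xi$ be $R_k$ or $\zeta_k$. Then $E[\xi\eta_i]=0$ whenever $iL\ge k$. In case 1 this holds because $\chi_i$ vanishes on $[0,t_k]$. In case 2 it holds because $\eta_i$ is a multiple of an increment of $B$ after time $t_k$. So $\tilde\xi-\xi$ is an affine function of $(M_j)_{j<k}$, and the sampler knows $\tilde\xi$ at time $t_k$.

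Finally we compare the Gaussian families $(\tilde\xi)$ and $(\xi)$. Indexed by $\xi^*$, they are $(\xi^*+E[\xi^*\eta_0])$ and $((I-Q)\xi^*)$. The first has Kullback–Leibler divergence at most $\frac12\|\eta_0\|^2$ from $(\xi^*)$. Since $Q$ is nilpotent, the second has divergence
$$\tfrac12\big(\|I-Q\|_{HS}^2-\dim\mathcal E\big)-\log\det(I-Q)=\tfrac12\|Q\|_{HS}^2.$$
The laws $P_2$ and $P_*$ arise by applying the same map to these two families and the independent variable $U$. Pinsker's inequality gives
$$d_{TV}(P_2,P_*)\le\tfrac12\big(\|\eta_0\|+\|Q\|_{HS}\big)\le\tfrac14$$
for small $c_3$.

Thus $d_{TV}(P_1,P_2)\le\frac12$. For every estimator $\hat\theta$,
$$E_{P_1}|\hat\theta-\sigma^2|+E_{P_2}|\hat\theta-\sigma'^2|\ge\tfrac12(\sigma'^2-\sigma^2)\ge c\,\ell_0^{1/2}.$$
This proves Proposition 4 and completes the proofs of Theorems 1 and 3. ∎

## References

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13.

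Cai, C., Chigansky, P. and Kleptsyna, M. (2016). Mixed Gaussian processes: a filtering approach. *Ann. Probab.* 44.

Cai, C. and Shang, Y. (2026). Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.

Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli* 7, 913–934.

Chong, C., Delerue, T. and Li, G. (2021). When frictions are fractional: rough noise in high-frequency data. arXiv:2106.16149.

Chong, C., Delerue, T. and Mies, F. (2022). Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.

Darling, D. A. (1956). The maximum of sums of stable random variables. *Trans. Amer. Math. Soc.* 83.

Das, P., Łochowski, R., Matsuda, T. and Perkowski, N. (2023). Level crossings of fractional Brownian motion. arXiv:2308.08274.

Dozzi, M., Mishura, Y. and Shevchenko, G. (2015). Asymptotic behavior of mixed power variations and statistical estimation in mixed models. *Stat. Inference Stoch. Process.* 18.

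Fukasawa, M. (2010). Realized volatility with stochastic sampling. *Stochastic Process. Appl.* 120.

Lahiri, A. (2016). Asymptotic properties of the volatility estimator from high frequency data modeled by mixed fractional Brownian motion. arXiv preprint.

Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. *Econometric Theory* 30.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Mandelbrot, B. B. and Van Ness, J. W. (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10.

Sun, L. (2013). Pricing currency options in the mixed fractional Brownian motion. *Physica A* 392.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhang, L., Mykland, P. A. and Aït-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. *J. Amer. Statist. Assoc.* 100.
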